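\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{statement}[theorem]{Statement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}_0}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde\gamma}

\title{An elementary proof of the posterior convergence rate\\ for weighted orthogonal polynomial expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Luo and Luo on the posterior convergence rate for densities that are expanded in orthogonal polynomials and have no positive lower bound. We give a short, self-contained proof based on convexity and Markov's inequality. It needs no shifted densities, Kullback--Leibler neighborhoods or bracketing entropy. It gives the rate $n^{-p/(2p+1)}$ for every integer $p\ge1$, with a stronger exponential bound.

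The theorem cannot be proved in its full printed generality: we show that it is false for the rates $n^{-\beta}$ with $\beta<1/3$, and for some of the permitted coefficient weights. Our proof covers all the remaining power rates, under a condition on the weights that holds in every setting Luo and Luo work with. For the posterior computed from their shifted likelihood, it covers all rates.
\end{abstract}

\section{Introduction}

In Bayesian nonparametric density estimation, one observes an i.i.d.\ sample $\bY^n=(Y_1,\dots,Y_n)$ from a density $g_0$ and asks how fast the posterior concentrates around $g_0$. The general theorems of \citet{GGV} and \citet{SW} reduce this question to an entropy bound for a sieve and a prior mass bound for a Kullback--Leibler (KL) neighborhood. Both become delicate when densities may approach zero, because the $L_2$-distance is then no longer equivalent to the Hellinger distance and does not control the KL divergence.

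\citet{LL} study this situation for expansions in weighted orthogonal polynomials. Their main result, Theorem~3.5, asserts convergence at any rate $\eps_n\ge n^{-p/(2p+1)}$ under two conditions on the prior of the coefficients. Their argument shifts every density so that it is at least $a_n\lesssim\eps_n^4$, modifies the theorem of \citet{SW} for the shifted model, and transfers the conclusion back. It relies on the likelihood ratio inequality of \citet{WS} and the entropy estimates of \citet{BS}. More recently, \citet{NP} obtained adaptive rates in a different model, built from squared polynomial series.

In this paper we estimate the numerator and the denominator of the posterior directly. Each needs one observation.
\begin{itemize}
\item[(1)] The sieve is convex, and about $n^{1/(2p+1)}$ linear measurements determine its members up to Hellinger distance $O(\eps_n)$. A comparison of volumes in the space of these measurements bounds the numerator, whether or not the densities vanish; see Lemma~\ref{lem:convex}.
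\item[(2)] The prior mass condition of \citet{LL} concerns an $L_2$-ball of radius $O(\eps_n^3)$. At the rate $n^{-p/(2p+1)}$ this radius is $O(1/n)$. For $g$ in such a ball, the sample is unlikely to meet the set $\{g<g_0/2\}$ at all, so no shift is needed to bound the denominator; see Theorem~\ref{th:main}.
\end{itemize}

The tools have earlier sources. The volume comparison is that of \citet[Theorem~2]{CLMQZ} for mixtures of finitely many densities; we apply it to a finite-dimensional image of an infinite-dimensional set. The decomposition into Hellinger shells goes back to \citet{LeCam}. The recursion for square roots of integrated likelihoods is that of \citet{Walker} and \citet{WLP}. Replacing KL neighborhoods by a direct likelihood ratio bound is in the spirit of the remote contiguity of \citet{Kleijn}. We prove all that we use of these ideas.

Our result differs from the printed theorem in two respects. We impose a condition (W) on the coefficient weights. It is automatic for the Legendre, Hermite and Laguerre polynomials in their usual normalization, and it holds for every polynomial system with the weights chosen in Section~4 of \citet{LL}. For the unshifted posterior we also require $n^2a_n\eps_n^2=O(1)$, which is automatic when $\eps_n\lesssim n^{-1/3}$. Deleting either restriction makes the theorem false.

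Section~\ref{sec:prelim} fixes the notation and recalls the printed statement. Section~\ref{sec:conv} contains the proof, Section~\ref{sec:counter} constructs the two counterexamples, and Section~\ref{sec:disc} discusses the scope. The appendix verifies (W) for the classical polynomials.

\section{Notations and Preliminaries}\label{sec:prelim}

Let $d\mu=w(x)\,dx$ on an interval $I$, bounded or not, and write $\|\cdot\|_r$ for the norm of $L_r(\mu)$. Let $q_0\equiv1,q_1,\dots$ be orthogonal polynomials for $\mu$ and put $\gamma_j=\|q_j\|_2^2$, so that $\gamma_0=\mu(I)$. Fix an integer $p\ge1$. Let $\G$ be the set of probability densities with respect to $\mu$ whose weak derivatives of orders $0,\dots,p$ lie in $L_2(\mu)$. As in \citet{LL}, a density is identified with its expansion $\sum_j\eta_jq_j$.

We call weights $\tg_j$ \emph{admissible} if they meet the requirement of that paper: $\tg_0=\gamma_0$ and, for $j\ge1$,
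\begin{equation}\label{eq:adm}
\tg_j\ge\max\Big\{\max_{l\le\min(j,p)}\sum_{i<j}\big(a_{ij}^{(l)}\big)^4\gamma_i,\ \ j^4\max_{i<j}\gamma_i\Big\},
\qquad a_{ij}^{(l)}=\frac1{\gamma_i}\int q_j^{(l)}q_i\,d\mu .
\end{equation}
For $f=\sum_j\eta_jq_j\in L_2(\mu)$, put $\|f\|_*^2=\sum_j\eta_j^2\tg_j$, and let $\mathcal H$ be the space on which this norm is finite. We abbreviate
\[
N_n=n^{1/(2p+1)},\qquad \nu_n=n\eps_n^2 .
\]
The inequality $\eps_n\ge n^{-p/(2p+1)}$ gives $N_n^{-2p}\le\eps_n^2$ and $N_n\le\nu_n$; in particular $\nu_n\to\infty$. The symbol $\lesssim$ denotes inequality up to a constant factor for all large values of the index, and $\asymp$ denotes this in both directions.

The Hellinger distance between densities satisfies
\begin{equation}\label{eq:hell}
d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu=2-2\int\sqrt{fg}\,d\mu\le\|f-g\|_1 .
\end{equation}
The square root is concave, so $d_H^2(\cdot,g)$ is convex. By Jensen's inequality, a closed Hellinger ball contains every mixture of its members.

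\begin{definition}[posterior]
Let $\pi$ be a prior on $\G$, possibly depending on $n$. For measurable $A\subset\G$, set
\[
R_n(g)=\prod_{i=1}^n\frac{g(Y_i)}{g_0(Y_i)},\qquad Z_n(A)=\int_AR_n\,d\pi,\qquad \pi(A|\bY^n)=\frac{Z_n(A)}{Z_n(\G)} .
\]
Given $K>0$, let $A_n=\{g\in\G: d_H(g,g_0)\le K\eps_n\}$.
\end{definition}

Probability and expectation under $g_0$ are written $\Pz$ and $\E$. By Fubini's theorem, $\E Z_n(A)\le\pi(A)$. In this notation the printed theorem reads as follows.

\begin{statement}[Theorem 3.5, \citealp{LL}]\label{st:LL}
Let the weights be admissible, $g_0\in\G$ and $\eps_n\ge n^{-p/(2p+1)}$. Let $a_n\downarrow0$ and $b_n\to\infty$ satisfy $a_n\lesssim\eps_n^4$, $a_nb_n\le n$ and $a_nb_n\eps_n^2\to\infty$. Suppose that, for some $C>0$,
\begin{align}
\pi\Big(\|g\|_*^2\le N_n,\ \|g-g_0\|_2^2\le\frac{Ca_n\eps_n^2}{16(1-a_n\gamma_0)^2}\Big)&\gtrsim e^{-Ca_nb_n\eps_n^2/8},\label{eq:LL1}\\
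\pi\Big(\|g\|_*^2>\frac{N_n}{(1-a_n\gamma_0)^2}\Big)&\lesssim e^{-C\nu_n}.\label{eq:LL2}
\end{align}
Then for $K$ large enough, with probability tending to one,
\begin{equation}\label{eq:LL3}
\pi(A_n^c|\bY^n)\lesssim e^{-K^2\nu_n/2}+e^{-C\nu_n/4}.
\end{equation}
\end{statement}

The weights enter our proof only through the following bound on Gelfand widths.

\begin{definition}[condition (W)]
There is a constant $C_W$ such that, for every large $k$, some bounded linear map $T_k:\mathcal H\to\R^k$ satisfies
\[
\|f\|_1\le C_Wk^{-2p-1/2}\|f\|_*\qquad\text{whenever } T_kf=0 .
\]
\end{definition}

\begin{lemma}\label{lem:W}
Condition (W) holds
\begin{itemize}
\item[(a)] for any polynomial system, if $\tg_j\gtrsim j^{4p+1}\gamma_j$;
\item[(b)] for the Legendre, Hermite and Laguerre polynomials in their usual normalization, with any admissible weights.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $T_kf=(\eta_0,\dots,\eta_{k-1})$. If $T_kf=0$, then
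\[
\|f\|_1^2\le\gamma_0\sum_{j\ge k}\eta_j^2\gamma_j\lesssim k^{-4p-1}\|f\|_*^2 .
\]
Part (b) is proved in the appendix.
\end{proof}

Part (a) already includes the choice $\tg_j\ge j^{7p}\gamma_j$ under which \citet{LL} apply their theorem.

\section{Convergence Theorems}\label{sec:conv}

We first bound the integrated likelihood over a convex set. The same bound then serves both for densities with a positive lower bound and for densities without one.

\subsection{Exponential bound on a convex sieve}

\begin{lemma}\label{lem:convex}
Let $S\subset\G$ be measurable and convex, and let $r>0$ satisfy $nr^2\ge8$. Suppose that $T:S\to\R^k$ is affine with bounded range, and that $Tf=Tg$ implies $d_H(f,g)\le r/4$. Then
\[
\E\sqrt{Z_n\big(\{g\in S: d_H(g,g_0)>r\}\big)}\le2^{10k+1}e^{-nr^2/8}.
\]
\end{lemma}

\begin{proof}
Fix $u\ge r$. Consider the convex set $B=\{g\in S: d_H(g,g_0)\le2u\}$ and the shell $D_u=\{g\in B: d_H(g,g_0)>u\}$.
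\begin{enumerate}
\item[(1)] \emph{Covering the shell.} Let $f_1,\dots,f_M\in D_u$ have pairwise distances greater than $u/2$. Put $t=2^{-10}$ and $B_j=(1-t)f_j+tB\subset B$. For $g\in B$, convexity gives
\[
d_H^2\big((1-t)f_j+tg,\,f_j\big)\le t\,d_H^2(g,f_j)\le t(4u)^2=(u/8)^2 .
\]
Members of different $B_j$ are therefore more than $u/4$ apart, so the sets $T(B_j)$ are disjoint. They lie in the bounded convex set $T(B)$, and each is a translate of $tT(B)$. Comparing volumes in the affine hull of $T(B)$ gives $M\le t^{-k}$. Taking a maximal family, we cover $D_u$ by at most $2^{10k}$ closed balls of radius $u/2$ centered in $D_u$.

\item[(2)] \emph{One ball.} Let $A$ be a measurable subset of one of these balls. When $Z_i(A)>0$,
\[
Z_{i+1}(A)=Z_i(A)\,\frac{\bar g_i(Y_{i+1})}{g_0(Y_{i+1})},\qquad
\bar g_i=\frac1{Z_i(A)}\int_Ag\,R_i(g)\,d\pi(g),
\]
and otherwise $Z_{i+1}(A)=0$. The mixture $\bar g_i$ depends only on $Y_1,\dots,Y_i$ and lies in the ball, so $d_H(\bar g_i,g_0)\ge u/2$. By \eqref{eq:hell},
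\[
\E\big[\sqrt{Z_{i+1}(A)}\,\big|\,Y_1,\dots,Y_i\big]\le(1-u^2/8)\sqrt{Z_i(A)} .
\]
Since $Z_0(A)=\pi(A)\le1$, we get $\E\sqrt{Z_n(A)}\le e^{-nu^2/8}$.
\end{enumerate}
The square root is subadditive. Summing over the balls and over $u=2^lr$, $l\ge0$, bounds the expectation in the lemma by $2^{10k}\sum_{l\ge0}e^{-4^lnr^2/8}\le2^{10k+1}e^{-nr^2/8}$.
\end{proof}

\subsection{Convergence theorem with or without a positive lower bound}

\begin{theorem}\label{th:main}
Assume (W). Let $g_0\in\G$, $\eps_n\ge n^{-p/(2p+1)}$, $a_n>0$ and $C>0$, and put
\[
U_n=\{g\in\G:\|g-g_0\|_2^2\le Ca_n\eps_n^2/8\},\qquad S_n=\{g\in\G:\|g\|_*^2\le2N_n\}.
\]
Suppose that
\begin{equation}\label{eq:prior}
\pi(U_n)\gtrsim e^{-C\nu_n/8},\qquad\pi(S_n^c)\lesssim e^{-C\nu_n},
\end{equation}
and that one of the following holds:
\begin{itemize}
\item[(i)] $g\ge a_n$ on $I$ for $\pi$-almost every $g$;
\item[(ii)] $n^2a_n\eps_n^2=O(1)$.
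\end{itemize}
If $K^2\ge\max\{48C_W,\,112+4C\}$, then with probability tending to one,
\[
\pi(A_n^c|\bY^n)\lesssim e^{-C\nu_n/2}.
\]
\end{theorem}

\begin{proof}
\begin{enumerate}
\item[(1)] \emph{The numerator.} Let $k=\lceil N_n\rceil\le2\nu_n$. If $f,g\in S_n$ and $T_kf=T_kg$, then by \eqref{eq:hell} and (W),
\[
d_H^2(f,g)\le C_Wk^{-2p-1/2}\cdot2\sqrt{2N_n}\le3C_W\eps_n^2\le(K\eps_n/4)^2 .
\]
Apply Lemma~\ref{lem:convex} to $S_n$ with $r=K\eps_n$, and Jensen's inequality on $S_n^c$. Since $2^{10}<e^7$,
\[
\E\sqrt{Z_n(A_n^c)}\le2e^{(14-K^2/8)\nu_n}+\sqrt{\pi(S_n^c)}\lesssim e^{-C\nu_n/2}.
\]
By Markov's inequality, $Z_n(A_n^c)\le e^{-7C\nu_n/8}$ with probability tending to one.

\item[(2)] \emph{A single density near $g_0$.} We claim that, uniformly over $g\in U_n$ outside a $\pi$-null set,
\begin{equation}\label{eq:single}
\Pz\big(R_n(g)<e^{-C\nu_n/4}\big)\to0 .
\end{equation}
In case (i), this follows from Markov's inequality and
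\begin{equation}\label{eq:chi}
\E\big[R_n(g)^{-1}\big]=\Big(1+\int\frac{(g-g_0)^2}{g}\,d\mu\Big)^n,
\end{equation}
because the right-hand side is at most $e^{C\nu_n/8}$.

In case (ii), there is a constant $L$ with $\|g-g_0\|_2\le L/n$ on $U_n$. On $F=\{x: g(x)<g_0(x)/2\}$ we have $0<g_0\le2|g-g_0|$. Split $F$ according to whether $g_0>n^{-1/2}$. On the first part use $g_0\le4\sqrt n\,(g-g_0)^2$, and on the second use the Cauchy--Schwarz inequality. This gives
\[
n\int_Fg_0\,d\mu\le\frac{4L^2}{\sqrt n}+2L\,\mu\big(0<g_0\le n^{-1/2}\big)^{1/2}\to0,
\]
as $\mu$ is finite. So with probability tending to one no observation falls in $F$. Off $F$ we have $\log(g_0/g)\le(g_0-g)/g\le2|g-g_0|/g_0$ wherever $g_0>0$. Hence, on that event,
\[
-\log R_n(g)\le2\sum_{i=1}^n\frac{|g-g_0|(Y_i)}{g_0(Y_i)} .
\]
The right-hand side has mean at most $2n\|g-g_0\|_1\le2L\sqrt{\gamma_0}$. Since $\nu_n\to\infty$, Markov's inequality gives \eqref{eq:single}.

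\item[(3)] \emph{The denominator.} Consider the fraction of the mass $\pi(U_n)$ carried by densities with $R_n(g)<e^{-C\nu_n/4}$. By \eqref{eq:single} and Fubini's theorem its mean tends to zero. It is thus at most $1/2$ with probability tending to one, and then
\[
Z_n(\G)\ge\tfrac12\pi(U_n)e^{-C\nu_n/4}\gtrsim e^{-3C\nu_n/8}.
\]
\end{enumerate}
Dividing the bound in (1) by the bound in (3) completes the proof.
\end{proof}

We now return to the hypotheses of Luo and Luo.

\begin{corollary}\label{cor:LL}
Assume (W) and the hypotheses of Statement~\ref{st:LL}. Then for large $K$ the bound $\pi(A_n^c|\bY^n)\lesssim e^{-C\nu_n/2}$, and hence \eqref{eq:LL3}, holds with probability tending to one in both of the following cases.
\begin{itemize}
\item[(a)] $n^2a_n\eps_n^2=O(1)$. This is automatic if $\eps_n\lesssim n^{-1/3}$, and in particular if $\eps_n=n^{-p/(2p+1)}$, for every $p\ge1$.
\item[(b)] The rate is arbitrary, and the likelihood of $g$ is computed from the shifted density $g^\sharp=a_n+(1-a_n\gamma_0)g$.
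\end{itemize}
\end{corollary}

\begin{proof}
Since $a_n\to0$ and $a_nb_n\le n$, conditions \eqref{eq:LL1}--\eqref{eq:LL2} imply \eqref{eq:prior}. Also $n^2a_n\eps_n^2\lesssim(n\eps_n^3)^2$. So (a) is case (ii) of Theorem~\ref{th:main}.

For (b), note that $a_n\lesssim\sqrt{a_n}\,\eps_n^2=o(\eps_n^2)$. The shift fixes $\eta_0=1/\gamma_0$ and shrinks the other coefficients, so $\|g^\sharp\|_*\le\|g\|_*$. For $g$ in the set in \eqref{eq:LL1},
\[
\|g^\sharp-g_0\|_2\le(1-a_n\gamma_0)\|g-g_0\|_2+a_n\|1-\gamma_0g_0\|_2\le\big(\tfrac14+o(1)\big)\sqrt{Ca_n}\,\eps_n .
\]
The law of $g^\sharp$ under $\pi$ therefore satisfies \eqref{eq:prior} and (i). Finally $d_H^2(g,g^\sharp)\le2a_n\gamma_0=o(\eps_n^2)$ by \eqref{eq:hell}, so it suffices to increase $K$ by one.
\end{proof}

\begin{remark}
Under (W), case (i) with $a_n\equiv a$ and $C=16C_3$ also gives Theorem~3.1 of \citet{LL} on densities bounded below by $a$, provided that the exponent $C_3$ in their tail condition (24) is replaced by $16C_3$. The choice $C_2=16C_3$ in their proof calls for the same replacement.
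\end{remark}

\section{Construction of Counterexamples}\label{sec:counter}

This section is not needed for the proof above. It shows that neither restriction in Corollary~\ref{cor:LL}(a) can be deleted. In both examples the prior does not depend on $n$, the true density is a multiple of $x^{2\ell}$, and we take $a_n=\eps_n^4$ and $b_n=n/a_n$.

\subsection{Rates slower than $n^{-1/3}$}

The transfer step preceding Lemma~3.2 of \citet{LL} compares two posteriors with different likelihoods. It fails when the densities near $g_0$ vanish at an observation.

\begin{theorem}\label{th:slow}
Let $p\ge1$ and $\eps_n=n^{-\beta}$ with $0<\beta<1/3$. Take the Legendre polynomials with any admissible weights of polynomial growth. There are $g_0$ and $\pi$ satisfying \eqref{eq:LL1}--\eqref{eq:LL2} such that $\pi(A_n^c|\bY^n)\to1$ in probability for every $K$.
\end{theorem}

Such weights exist because $\|q_j^{(l)}\|_\infty\le j^{2l}$, and they satisfy (W) by Lemma~\ref{lem:W}.

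\begin{proof}
Choose $\rho\in(3\beta,1)$, and then $\alpha\in(0,\beta)$ with $\rho(1-2\alpha)<1-2\beta$. Choose an integer $\ell$ with $\rho\ell/(\ell+1)>3\beta$ and $\tg_j\lesssim j^{4\ell}\gamma_j$. Let $g_0(x)=(\ell+\frac12)x^{2\ell}$ on $[-1,1]$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $[-1,1]$. For $m\ge2$, put $t_m=m^{-1/(2\ell+2)}$ and define the densities
\[
u_m(x)=\big(1+\tfrac12m^{-\alpha}x\big)g_0(x),\qquad v_m(x)=c_m\,\chi(x/t_m)\,g_0(x),
\]
where $c_m=1+O(t_m^{2\ell+1})$ is the normalizing constant. Then $d_H(u_m,g_0)\asymp m^{-\alpha}$ and $\|v_m-g_0\|_2\lesssim m^{-\ell/(\ell+1)}$. Let $\pi$ give each of $u_m,v_m$ mass proportional to $\exp(-m^{1-2\alpha})$.
\begin{enumerate}
\item[(1)] \emph{The hypotheses.} By Leibniz's rule the atoms are bounded in $C^{2\ell}[-1,1]$. The symmetric operator $f\mapsto-((1-x^2)f')'$ multiplies $\eta_j$ by $j(j+1)$. Applying it $\ell$ times shows that the atoms are bounded in $\|\cdot\|_*$, which gives \eqref{eq:LL2}. For $m=\lceil n^\rho\rceil$, the atom $v_m$ has $\|v_m-g_0\|_2=o(\eps_n^3)$ and mass $e^{-o(\nu_n)}$, which gives \eqref{eq:LL1}.

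\item[(2)] \emph{The posterior.} All bounds on $Z_n$ below hold with probability tending to one. By \eqref{eq:chi}, $\E[R_n(u_n)^{-1}]\le\exp(n^{1-2\alpha})$. The atom $u_n$ alone thus gives $Z_n(\G)\gtrsim\exp(-3n^{1-2\alpha})$.

Let $M=\lceil n\log n\rceil$. Since $M^{-\alpha}/\eps_n\to\infty$, no $u_m$ with $m\le M$ lies in $A_n$ for large $n$. Since $n(t_M/2)^{2\ell+1}\to\infty$, with probability tending to one some $|Y_i|\le t_M/2$, and then $R_n(v_m)=0$ for all $m\le M$. The atoms with $m>M$ have total mass $\lesssim\exp(-M^{1-2\alpha}/2)$. Markov's inequality now gives $Z_n(A_n)\le\exp(-4n^{1-2\alpha})$, so $\pi(A_n|\bY^n)\to0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Admissible weights without condition (W)}

Admissibility depends on the normalization of the polynomials, and by itself it does not make the sieve small enough. To show this we use perturbations with random signs, as in \citet{Ingster}. We place them where $g_0$ is small, a situation in which Hellinger rates are known to deteriorate \citep{Birge}.

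Let $w$ be the standard normal density and let $q_j$ be the \emph{orthonormal} Hermite polynomials. Then $\gamma_j=1$ and $q_j'=\sqrt j\,q_{j-1}$. So for $p\ge2$ the weights $\tg_j=j^{2p}$, $j\ge1$, are admissible. With these weights, $\|f\|_*\lesssim\|f\|_2+\|f^{(2p)}\|_2$ for smooth compactly supported $f$.

\begin{theorem}\label{th:weights}
In this setting, let $p\ge2$ and $\eps_n=n^{-p/(2p+1)}$. There are $g_0$ and $\pi$ satisfying \eqref{eq:LL1}--\eqref{eq:LL2} such that $\nu_n^{-1}\log\pi(A_n^c|\bY^n)\to0$ in probability for every $K$. In particular, \eqref{eq:LL3} fails.
\end{theorem}

\begin{proof}
Here $\nu_n=N_n$ and $\eps_n^2=N_n^{-2p}$. Let $\ell=4p(2p+1)$ and let $g_0$ be the density proportional to $x^{2\ell}$. For large $m$, define $t$ and $k$ by
\[
t^{2\ell+1}=\eps_m^2\log m,\qquad k=\lceil N_m\log^3m\rceil .
\]
Divide $[t,2t]$ into $k$ equal cells. Fix a nonzero smooth $\psi$ with compact support in $(0,1)$ and $\int\psi\,dx=0$, and let $\psi_i(x)=\psi(k(x-t)/t-i+1)$. Let $\Pi_m$ be the uniform distribution on the functions
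\[
g_\xi=g_0+\frac{t^{2\ell}}{w}\sum_{i=1}^k\xi_i\psi_i,\qquad\xi\in\{-1,1\}^k .
\]
Take $\|\psi\|_\infty$ so small that $|g_\xi-g_0|\le g_0/2$. Then each $g_\xi$ is a density, and
\begin{gather*}
d_H^2(g_\xi,g_0)\asymp t^{2\ell+1}=\eps_m^2\log m,\\
\|g_\xi\|_*\lesssim1+t^{2\ell}(k/t)^{2p}\lesssim t^{-(2p+1)}(\log m)^{6p+1}\lesssim N_m^{1/4}.
\end{gather*}
The last step uses $2p(2p+1)/(2\ell+1)<1/4$. With $m_0$ large and a normalizing constant $c$, set
\[
\pi=\tfrac12\delta_{g_0}+c\sum_{m\ge m_0}\exp(-N_m^{3/4})\,\Pi_m .
\]
\begin{enumerate}
\item[(1)] \emph{The hypotheses.} The atom at the polynomial $g_0$ gives \eqref{eq:LL1}. Only indices with $N_m\gtrsim N_n^2$ contribute to \eqref{eq:LL2}. Their total mass is $\lesssim\exp(-c'N_n^{3/2})$ for some $c'>0$.

\item[(2)] \emph{The posterior.} Take $m=n$. For large $n$, $\Pi_n$ is supported in $A_n^c$. The signs are independent, so $\int R_n\,d\Pi_n$ is a product over the cells. A cell with at most one observation contributes the factor $1$, and a cell with $r\ge2$ observations contributes at least $2^{-r}$. Hence $Z_n(A_n^c)\ge c\exp(-N_n^{3/4})\,2^{-X_n}$, where $X_n$ counts the observations that share a cell with another. Each cell has probability $O(t^{2\ell+1}/k)$, so
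\[
\E X_n\lesssim n^2t^{2(2\ell+1)}/k\le N_n/\log n .
\]
Since also $\E Z_n(\G)\le1$, Markov's inequality proves the claim.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}\label{sec:disc}

At the rate $n^{-p/(2p+1)}$, the absence of a positive lower bound requires no change of model. Convexity handles the numerator, and the small radius in \eqref{eq:LL1} handles the denominator. For power rates $\eps_n=n^{-\beta}$ with $0<\beta\le p/(2p+1)$, Corollary~\ref{cor:LL} and Theorem~\ref{th:slow} locate the boundary exactly: under (W), Statement~\ref{st:LL} holds in general if and only if $\beta\ge1/3$. For slower rates, the conclusion is restored by using the shifted densities in the likelihood itself.

Theorem~\ref{th:weights} shows that some condition beyond admissibility is needed, but we do not claim that (W) is the weakest one. We have also not treated Theorem~4.1 of \citet{LL}, which is a separate assertion about one particular Gaussian prior.

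\appendix
\section{Condition (W) in three examples}

We prove Lemma~\ref{lem:W}(b). Write $s=2p+1$ and $(j)_l=j(j-1)\cdots(j-l+1)$. For $j\ge p$, H\"older's inequality and \eqref{eq:adm} give
\begin{equation}\label{eq:holder}
|q_j^{(p)}(x)|^4\le\tg_j\Big(\sum_{i<j}|q_i(x)|^{4/3}\gamma_i^{-1/3}\Big)^3 .
\end{equation}

\emph{Legendre polynomials.} Here $\gamma_j=2/(2j+1)$, $q_j(1)=1$ and $q_j^{(p)}(1)\asymp j^{2p}$. Taking $x=1$ in \eqref{eq:holder} gives $\tg_j\gtrsim j^{8p-4}\gtrsim j^{4p+1}\gamma_j$, so Lemma~\ref{lem:W}(a) applies.

\emph{Hermite polynomials.} Here $w=e^{-x^2}$, $\gamma_j=2^jj!\sqrt\pi$ and $q_j^{(l)}=2^l(j)_lq_{j-l}$. By \eqref{eq:adm}, $\tg_j\ge(2^p(j)_p)^3\gamma_j\gtrsim j^s\gamma_j$. Moreover $\int|f^{(s)}|^2d\mu=2^s\sum_j(j)_s\eta_j^2\gamma_j$.

\emph{Laguerre polynomials.} Here $w=e^{-x}$ on $\R^+$, $\gamma_j=1$, $q_j(0)=1$ and $|q_j^{(p)}(0)|=\binom jp$. By \eqref{eq:holder} at $x=0$ and \eqref{eq:adm}, $\tg_j\gtrsim\max\{j^{4p-3},j^4\}\ge j^s$. Moreover $\int x^s|f^{(s)}|^2d\mu=\sum_j(j)_s\eta_j^2$, by the orthogonality of the generalized Laguerre polynomials $(-1)^sq_j^{(s)}$.

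We finish the last two cases together. Put $\sigma(x)=1$ for Hermite and $\sigma(x)=x$ for Laguerre. The identities above, first for polynomials and then by closure, give
\begin{equation}\label{eq:sob}
\|f\|_2+\|\sigma^{s/2}f^{(s)}\|_2\lesssim\|f\|_*,\qquad f\in\mathcal H .
\end{equation}
Let $M=\lfloor k/(2s)\rfloor$ and $h=(\log M)/M$. For Hermite, use the cells $[mh,(m+1)h]$ with $-M\le m<M$. For Laguerre, use the cells $[m^2h^2,(m+1)^2h^2]$ with $0\le m<M$. On each cell $[u,v]$ we have $x-u\le2h\sqrt{\sigma(x)}$, and $\log w$ varies by at most $2Mh^2=O(1)$. The complement of the cells has $\mu$-measure $\lesssim e^{-\log^2M}$.

Let $T_kf$ list the values of $f,\dots,f^{(s-1)}$ at the right endpoints of the cells, padded with zeros. These points are interior to $I$, so $T_k$ is bounded by \eqref{eq:sob} and the local Sobolev embedding. If $T_kf=0$, Taylor's formula at $v$ gives
\[
\int_u^v|f|\,dx\le\int_u^v(x-u)^s|f^{(s)}|\,dx\le(2h)^s\int_u^v\sigma^{s/2}|f^{(s)}|\,dx .
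\]
Insert the weight $w$, sum over the cells, and apply the Cauchy--Schwarz inequality on their union and on its complement. By \eqref{eq:sob},
\[
\|f\|_1\lesssim\big(h^s+e^{-(\log^2M)/2}\big)\|f\|_*\lesssim k^{-2p-1/2}\|f\|_* ,
\]
which is (W). \qed

\begin{thebibliography}{99}

\bibitem[Birg\'e(1986)]{Birge}
Birg\'e, L. (1986). On estimating a density using Hellinger distance and some other strange facts. \emph{Probab. Theory Related Fields} 71, 271--291.

\bibitem[Birman and Solomjak(1967)]{BS}
Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.} 2, 295--317.

\bibitem[Compton et~al.(2026)]{CLMQZ}
Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

\bibitem[Ghosal et~al.(2000)]{GGV}
Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

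\bibitem[Ingster(1987)]{Ingster}
Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.} 31, 333--337.

\bibitem[Kleijn(2016)]{Kleijn}
Kleijn, B. J. K. (2016). On the frequentist validity of Bayesian limits. arXiv:1611.08444.

\bibitem[Le~Cam(1973)]{LeCam}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.

\bibitem[Luo and Luo(2026)]{LL}
Luo, Y. and Luo, X. (2026). The minimax optimal convergence rate of posterior density in the weighted orthogonal polynomials. arXiv:2603.18490.

\bibitem[Norets and Petterson(2026)]{NP}
Norets, A. and Petterson, M. S. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

\bibitem[Shen and Wasserman(2001)]{SW}
Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. \emph{Ann. Statist.} 29, 687--714.

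\bibitem[Walker(2004)]{Walker}
Walker, S. G. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.

\bibitem[Walker et~al.(2007)]{WLP}
Walker, S. G., Lijoi, A. and Pr\"unster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Ann. Statist.} 35, 738--746.

\bibitem[Wong and Shen(1995)]{WS}
Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

\end{thebibliography}

\end{document}
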